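\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\tilde O_p}
\newcommand{\pto}{\stackrel{p}{\to}}

\title{Inference for time series quantile regression forests\\ without mixing or stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the limit law of the time series Quantile Regression Forest (tsQRF) of Shiraishi et al.\ (2022) without any assumption on the decay of dependence. The series need only have a locally smooth joint density and return often enough to the test point. The estimated conditional distribution function is then asymptotically a simple local average plus an independent Brownian bridge, scaled by the Euclidean norm of the forest weights. This gives confidence intervals for conditional quantiles, and Kolmogorov bands over all quantile levels, that need no bootstrap, density estimate or long-run variance. The results cover autoregressions with unbounded drift and conditional heteroskedasticity, random walks, and forecasts made from the last observed state. For Gaussian fractional noise with memory parameter $d$ and admissible subsample size $T^\beta$, coverage of the population quantile tends to the nominal level if $\beta>2d$ and to zero if $\beta<2d$. Without smoothness, an honest forest can be inconsistent even for a pairwise independent series.
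\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) describes how covariates act on each part of a conditional distribution. For time series, a main application is Value-at-Risk, a conditional quantile of the next return (Engle and Manganelli, 2004). Such an estimate should come with a measure of its uncertainty. This is hardest to supply for persistent series, and persistence is common in economics and finance: prices have unit roots, volatility has long memory, and parameters change over time.

For kernel methods, the theory extends well beyond weak dependence. Cai (2002) proved asymptotic normality of a kernel quantile estimator for strongly mixing series. Karlsen and Tj{\o}stheim (2001) treated kernel estimation for null recurrent chains. Wu and Mielniczuk (2002) showed that, under long memory, a kernel density estimator behaves as for independent data when its bandwidth is small enough.

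Random forests (Breiman, 2001) replace the kernel by weights learned from the data, and Meinshausen (2006) applied them to quantiles. For independent observations, Wager and Athey (2018) and Athey et al.\ (2019) proved asymptotic normality of honest subsampled forests. N\"af et al.\ (2023) obtained a Gaussian limit for a kernel embedding of the conditional law. Nakamura and Shiraishi (2025) expressed the asymptotic variance of a quantile forest through its squared weights. For time series, Davis and Nielsen (2020), Goehry (2020) and Zhang et al.\ (2025) studied consistency under weak dependence. Shiraishi et al.\ (2022) introduced tsQRF and studied its consistency for a geometrically mixing autoregression with bounded drift. They asked for extensions to unbounded drift and ARCH-type models, and for asymptotic normality. We know of no limit law for forests grown on unit-root or long-memory data.

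The obstacle is the meaning of honesty. An honest tree may not use the responses that it averages when it places its splits. In a time series, those responses reappear as covariates of other rows, and they influence the whole future. Under a unit root this influence never fades. The forest weights are therefore neither predictable nor independent of the errors that they multiply. They are also discontinuous functions of the data.

In this study, we show that the influence need not fade. Our contributions are as follows.
\begin{enumerate}
\item Under local smoothness and recurrence alone, the forest differs from a Nadaraya--Watson average by a scaled Brownian bridge (Theorem \ref{main}). No model, stationarity or mixing is assumed, and the splitting criterion is arbitrary within the usual regularity conditions.
\item We obtain confidence intervals and bands from the forest weights alone, and a necessary and sufficient condition for the intervals to have the nominal coverage (Theorem \ref{inference}).
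\item We verify the conditions for location-scale autoregressions without a contraction assumption, including the random walk (Theorem \ref{models}). We also find the exact threshold under Gaussian long memory (Theorem \ref{memory}).
\end{enumerate}

The proof exchanges lag vectors between dates at which the series is near the test point. By smoothness, an exchange barely alters the likelihood. By honesty and subsampling, it barely alters the weight attached to each lag vector. It does, however, give that vector a new response. This couples the forest with a weighted bootstrap of the local responses.

Several ingredients have precedents. Potential nearest neighbours are due to Lin and Jeon (2006), and the counting of splits to Meinshausen (2006) and Wager and Athey (2018). For independent data, Canay and Kamat (2018) and Portier (2021) use the fact that responses of near neighbours resemble an i.i.d.\ sample. Likelihood-weighted exchanges appear in the conditional permutation test of Berrett et al.\ (2020). Soloff et al.\ (2024) study the stability that subsampling provides.

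Section 2 defines the estimator and states the general results. Section 3 applies them to time series models, and Section 4 lists what remains open. All proofs are in the appendix.

\section{Theoretical Results}

Fix $p\ge1$. We observe real variables $Y_{1-p},\dots,Y_T$ and put $X_t=(Y_{t-1},\dots,Y_{t-p})$. For $1\le t\le T$, the pair $(X_t,Y_t)$ is called row $t$. We write $a_T=\tO(b_T)$ if $a_T/(b_TT^{\epsilon})\pto0$ for every $\epsilon>0$.

We condition on a random element $E$ of a Polish space. It determines the test point $x=(x_1,\dots,x_p)$ and the first $p$ and last $p$ observations. It may contain more, such as the infinite past or a latent process. Thus $x$ can be a fixed point or the forecast origin $X_{T+1}$.

\begin{assumption}
There are numbers $K=K_T\ge1$ and $r=r_T>0$, with $Kr\to0$ and $r=T^{-o(1)}$, for which the intervals $U_j=[x_j-r,x_j+r]$ satisfy the following.
\begin{description}
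\item[(A-1)] (Local smoothness) Almost surely, any two of the $U_j$ are equal or disjoint, and $(Y_1,\dots,Y_{T-p})$ has a conditional density $f$ given $E$ such that
\[ f(y)\le e^{K|y_u-y'_u|}f(y') \]
whenever $y,y'$ differ only in coordinate $u$ and $y_u,y_u'$ lie in the same $U_j$. It suffices that this holds after the joint law of $E$ and the series is changed by $o(1)$ in total variation.
\item[(A-2)] (Recurrence) For some $\theta\in(0,1]$, both
\[ \#\Big\{1\le t\le T: X_t\in \prod_jU_j\Big\}\quad\text{and}\quad N^*:=\#\Big\{1\le t\le T:Y_t\in\bigcup_jU_j\Big\} \]
are $T^{\theta+o_p(1)}$.
\end{description}
\end{assumption}

\begin{remark}
Condition (A-1) limits the change in likelihood when one observation is moved slightly and all others are held fixed. It allows distant observations to be strongly dependent. In (A-2), stationary models typically have $\theta=1$, and the random walk has $\theta=1/2$.
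\end{remark}

\subsection{Double-sample trees and forest weights}

\begin{definition}
(Double-sample tree) Draw disjoint sets $A^{\mathcal I},A^{\mathcal J}\subset\{1,\dots,T\}$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$, uniformly and independently of $E$ and the data. Their rows form the $\mathcal I$-sample and the $\mathcal J$-sample. A tree partitions $\R^p$ by recursive axis-parallel splits. The splits are a measurable function of the $\mathcal J$-sample, the covariates of the $\mathcal I$-sample, and an independent random seed. Both samples enter as unordered collections, without their dates. The leaf containing $x$ is $L(x)$.
\end{definition}

\begin{assumption}
The constants $\omega\in(0,0.2]$, $\pi\in(0,1/p]$ and $k\in\mathbb N$ are fixed.
\begin{description}
\item[(A-3)] (Regularity) Each child receives at least a fraction $\omega$ of its parent's $\mathcal J$-sample. Alternatively, this holds throughout for the $\mathcal I$-sample.
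\item[(A-4)] (Random split) Given the subsample and the splits at its ancestors, a node with at least $2k$ points of the $\mathcal I$-sample is split along each coordinate with probability at least $\pi$.
\item[(A-5)] (Leaf size) Every leaf holds at least $k$ and at most $2k-1$ points of the $\mathcal I$-sample.
\item[(A-6)] (Subsample size) $s=\lfloor T^\beta\rfloor$, where
\[ 1-\frac{2\gamma\theta}{1+2\gamma}<\beta<1,\qquad \gamma=\frac\pi2\,\frac{\log(1/(1-\omega))}{\log(1/\omega)}. \]
\end{description}
\end{assumption}

\begin{remark}
For $\theta=1$, the range in (A-6) is exactly that of Athey et al.\ (2019) and Shiraishi et al.\ (2022).
\end{remark}

\begin{definition}
(Forest weights) With the expectation taken over the subsample and the seed only,
\[ \alpha_t=\EE\left[\frac{\one\{t\in A^{\mathcal I},\,X_t\in L(x)\}}{\#\{u\in A^{\mathcal I}:X_u\in L(x)\}}\right]. \]
\end{definition}

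Put $\delta=s/T$. The weights sum to one, and $0\le\alpha_t\le\delta$.

\subsection{Limit law of the time series quantile regression estimator}

\begin{definition}
(tsQRF estimator) For $y\in\R$ and $\tau\in(0,1)$, let
\[ \hat F_T(y)=\sum_{t=1}^T\alpha_t\one\{Y_t\le y\},\qquad \hat q_T(\tau)=\inf\{y:\hat F_T(y)\ge\tau\},\qquad \hat\sigma_T^2=\sum_{t=1}^T\alpha_t^2. \]
\end{definition}

We compare $\hat F_T$ with a local average that is used only in the analysis. By (A-6), we can fix $\kappa$ with
\begin{equation}\label{kappa}
(1-\beta)/2<\kappa<\min\{1-\beta,\ \gamma(\theta+\beta-1)\}.
\end{equation}
Put $h=T^{-\kappa}$, $Q_j=[x_j-h,x_j+h]$, $Q=\prod_jQ_j$, $N(R)=\#\{1\le t\le T:X_t\in R\}$, and
\[ \tilde F_T(y)=\frac1{N(Q)}\sum_{t:X_t\in Q}\one\{Y_t\le y\}. \]
The following is our main result.

\begin{theorem}\label{main}
Under (A-1)--(A-6), $\hat\sigma_T=T^{-(1-\beta)/2+o_p(1)}$. On a suitable probability space there are random variables $\sigma_T^*$ with $\sigma_T^*/\hat\sigma_T\pto1$, and standard Brownian bridges $\BB_T$ independent of $(E,\tilde F_T,\sigma_T^*)$, such that
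\[ \sup_{y\in\R}\left|\frac{\hat F_T(y)-\tilde F_T(y)}{\hat\sigma_T}-\BB_T\big(\tilde F_T(y)\big)\right|\pto0. \]
\end{theorem}

Serial dependence therefore affects the standardized error only through $\tilde F_T$. This average involves no trees, and it uses far more observations than the forest's effective sample size $\hat\sigma_T^{-2}$.

For fixed $\tau\in(0,1)$ and $z>0$, define the confidence interval
\[ C_T=\big[\hat q_T(\tau-e_T),\ \hat q_T(\tau+e_T)\big),\qquad e_T=z\sqrt{\tau(1-\tau)}\,\hat\sigma_T. \]
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{inference}
Assume (A-1)--(A-6).
\begin{enumerate}
\item[(i)] Let $F$ be a continuous distribution function, possibly random and depending on $T$, with $\|\tilde F_T-F\|_\infty=o_p(\hat\sigma_T)$. Then $\|\hat F_T-F\|_\infty/\hat\sigma_T$ converges in law to the Kolmogorov distribution,
\begin{equation}\label{violation}
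\sup_{0<u<1}\left|\frac{F(\hat q_T(u))-u}{\hat\sigma_T}+\BB_T(u)\right|\pto0,
\end{equation}
and $\PP(F^{-1}(\tau)\in C_T)\to2\Phi(z)-1$. If $F$ is fixed and has a positive derivative at $q=F^{-1}(\tau)$, then
\[ \frac{\hat q_T(\tau)-q}{\hat\sigma_T}\stackrel{d}{\to}\mathcal N\left(0,\frac{\tau(1-\tau)}{F'(q)^2}\right). \]
\item[(ii)] Let $q$ be any real function of $E$, and put $\Delta_T=(\tilde F_T(q)-\tau)/\hat\sigma_T$. Then $\PP(q\in C_T)\to2\Phi(z)-1$ if and only if $\Delta_T\pto0$. If $|\Delta_T|\pto\infty$, then $\PP(q\in C_T)\to0$.
\end{enumerate}
\end{theorem}

When $F$ is the predictive law of $Y_{T+1}$, the number $F(\hat q_T(u))$ is the actual probability that the estimated Value-at-Risk is violated. Formula (\ref{violation}) describes its error at all levels simultaneously.

In practice, the weights are averaged over finitely many trees.

\begin{theorem}\label{finite}
Theorems \ref{main} and \ref{inference} remain true when $\alpha_t$ is replaced throughout by its average over $B$ independently drawn trees, provided that $B\ge T^{1-\beta+\epsilon}$ for some $\epsilon>0$.
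\end{theorem}

Smoothness of the law of a single row cannot replace (A-1).

\begin{proposition}\label{counter}
Let $p=k=1$ and $x=1/2$. There is a stationary series of pairwise independent uniform variables on $[0,1)$ that satisfies (A-2) with $\theta=1$ and has the following property. For every $\beta$ in (A-6), $\tilde F_T(1/2)\pto1/2$, but for some tree rule satisfying (A-3)--(A-5), $\hat F_T(1/2)$ does not converge in probability to $1/2$.
\end{proposition}

\section{Time Series Models}

\subsection{Location-scale autoregressions and the random walk}

Let $E_0$ contain the observations before time $1$ and any exogenous processes. Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d.\ and independent of $E_0$, with density $f_\varepsilon$ and distribution function $F_\varepsilon$. Consider
\begin{equation}\label{model}
Y_t=g_t+v_t\varepsilon_t,\qquad t\ge1,
\end{equation}
where $g_t$ and $v_t$ are functions of $(E_0,Y_1,\dots,Y_{t-1})$ that may vary with $t$.

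\begin{assumption}\
\begin{description}
\item[(B-1)] $v_t\ge v_0$ for a constant $v_0>0$. Both $g_t$ and $v_t$ are $\lambda_j$-Lipschitz in $Y_{t-j}$, where $\sum_j\lambda_j<\infty$.
\item[(B-2)] $f_\varepsilon$ is standard normal, or standard Laplace, or a positive $C^1$ density with $(1+|e|)|(\log f_\varepsilon)'(e)|$ bounded and a finite absolute moment of some positive order. The last case includes every Student density.
\item[(B-3)] $\max_{t\le T}(|g_t|+v_t)=O_p(T^C)$ for some $C$.
\end{description}
\end{assumption}

The sum $\sum_j\lambda_j$ need not be less than one. A natural target is the average of the true predictive laws over the dates at which the lags were near $x$:
\[ \bar F_T(y)=\frac1{N(Q)}\sum_{t:X_t\in Q}F_\varepsilon\Big(\frac{y-g_t}{v_t}\Big). \]

\begin{theorem}\label{models}
Assume (B-1)--(B-3). Let $x$ be fixed or $x=X_{T+1}$, and take $E=(E_0,X_{T+1})$ and $r=(\log T)^{-2}$.
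\begin{enumerate}
\item[(i)] Condition (A-1) holds.
\item[(ii)] Condition (A-2) holds with $\theta=1$ if the family $\{(g_t,v_t)\}_{t\ge1}$ is tight. It holds with $\theta=1/2$ if $Y_t=Y_{t-1}+\varepsilon_t$ with $\EE\varepsilon_1=0$ and $\EE\varepsilon_1^2<\infty$.
\item[(iii)] Under (A-2)--(A-6), Theorem \ref{inference}(i) applies with $F=\bar F_T$. If $g_t=g(X_t)$ and $v_t=v(X_t)$ for Lipschitz functions $g$ and $v$, it also applies with the true conditional law $F(y)=F_\varepsilon((y-g(x))/v(x))$.
\end{enumerate}
\end{theorem}

\begin{remark}
For noise satisfying (B-2), the last assertion covers the model of Shiraishi et al.\ (2022), stationary AR and ARCH models of order at most $p$, and the random walk. For $x=X_{T+1}$, the target is then the conditional law of $Y_{T+1}$ given the entire sample. The assertion for $\bar F_T$ also covers stationary GARCH(1,1) and bounded, uniformly Lipschitz drifts with arbitrarily many structural breaks. It even covers an arbitrary bounded sequence observed with independent noise.
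\end{remark}

\subsection{Long memory}

Under long memory, $\bar F_T$ may approach the population conditional law slowly. Whether this matters depends on the subsample size.

\begin{theorem}\label{memory}
Let $Y$ be the stationary Gaussian ARFIMA$(0,d,0)$ series with standard normal innovations and $0<d<1/2$. Fix $x$, and let $q$ be the $\tau$-quantile of $Y_t$ given $X_t=x$. Assume (A-3)--(A-6) with $\theta=1$. Then
\[ \lim_{T\to\infty}\PP(q\in C_T)=\begin{cases}2\Phi(z)-1,&\beta>2d,\\ 0,&\beta<2d.\end{cases} \]
\end{theorem}

\section{Summary and Future Work}

We showed that honest quantile forests admit a self-normalized Brownian bridge limit without any decay of dependence. The resulting inference is computed from the forest weights, and the same formula serves stationary and unit-root autoregressions. For smooth innovations, this answers the questions of Shiraishi et al.\ (2022) on unbounded drift, ARCH-type models and asymptotic normality at a given test point.

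Several problems remain. Our results are uniform in the quantile level but not in $x$, and $p$ is fixed. They require $s=T^\beta$ with $\beta<1$, so they do not cover the software default $s=T/2$. The boundary $\beta=2d$ is not treated. Finally, the remainder terms decay with small exponents, and we have not examined finite-sample coverage.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. \emph{Ann. Statist.} 47.
\item Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Math. Centre Tracts 112.
\item Berrett, T., Wang, Y., Barber, R. and Samworth, R. (2020). The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B} 82.
\item Breiman, L. (2001). Random forests. \emph{Mach. Learn.} 45.
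\item Cai, Z. (2002). Regression quantiles for time series. \emph{Econometric Theory} 18.
\item Canay, I. and Kamat, V. (2018). Approximate permutation tests and induced order statistics in the regression discontinuity design. \emph{Rev. Econ. Stud.} 85.
\item Darling, D. and Kac, M. (1957). On occupation times for Markoff processes. \emph{Trans. Amer. Math. Soc.} 84.
\item Davis, R. and Nielsen, M. (2020). Modeling of time series using random forests: theoretical developments. \emph{Electron. J. Stat.} 14.
\item Engle, R. and Manganelli, S. (2004). CAViaR: conditional autoregressive value at risk by regression quantiles. \emph{J. Bus. Econom. Statist.} 22.
\item Goehry, B. (2020). Random forests for time-dependent processes. \emph{ESAIM Probab. Stat.} 24.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Hosking, J. (1981). Fractional differencing. \emph{Biometrika} 68.
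\item Karlsen, H. and Tj{\o}stheim, D. (2001). Nonparametric estimation in null recurrent time series. \emph{Ann. Statist.} 29.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.
\item Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. \emph{J. Amer. Statist. Assoc.} 101.
\item Meinshausen, N. (2006). Quantile regression forests. \emph{J. Mach. Learn. Res.} 7.
\item N\"af, J., Emmenegger, C., B\"uhlmann, P. and Meinshausen, N. (2023). Confidence and uncertainty assessment for distributional random forests. arXiv:2302.05761.
\item Nakamura, T. and Shiraishi, H. (2025). Asymptotic theory and phase transitions for variable importance in quantile regression forests. arXiv:2511.23212.
\item Portier, F. (2021). Nearest neighbor empirical processes. arXiv:2110.15083.
\item Shiraishi, H., Nakamura, T. and Shibuki, R. (2022). Time series quantile regression using random forests. arXiv:2211.02273.
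\item Shorack, G. and Wellner, J. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.
\item Soloff, J., Barber, R. and Willett, R. (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25.
\item Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113.
\item Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. \emph{Ann. Statist.} 30.
\item Zhang, S., Lu, Z. and Zheng, C. (2025). A simple and effective random forest modelling for nonlinear time series data. arXiv:2511.06544.
\end{list}}

\appendix
\section{Proofs}

Throughout, $T$ is large and $c,C$ are positive constants. A rectangle is a product of intervals of any type. Since $\gamma<0.07/p$, (\ref{kappa}) gives
\begin{equation}\label{exponents}
p\kappa<0.07\,\theta,\qquad 1-\beta<0.14\,\theta,\qquad \delta\le h\le T^{-c}\sqrt\delta .
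\end{equation}

We may assume that (A-1) holds exactly. Indeed, the original and modified series can be coupled to agree with probability $1-o(1)$, which transfers all statements in probability. The joint law of $\BB_T$ and $(E,\tilde F_T,\sigma_T^*)$ is then within $o(1)$ of the product law in total variation. By Berbee's (1979) coupling lemma, exact independence is restored by changing $\BB_T$ on an event of probability $o(1)$.

Call row $t$ \emph{interior} if $p+2\le t\le T-p$. Only $2p+1$ rows are not interior. Let $\mathcal C_r$ be the $\sigma$-field generated by $E$ and, for each $1\le u\le T-p$, by the interval $U_j$ containing $Y_u$, or by $Y_u$ itself if there is no such interval. Given $\mathcal C_r$, form $Y^\circ$ by replacing each unrevealed observation by an independent uniform variable on its interval. Put $U=\prod_jU_j$ and
\[ \mu(R)=\sum_{t\text{ interior}}\mu_t(R),\qquad \mu_t(R)=\PP(X_t^\circ\in R\mid\mathcal C_r). \]
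Two facts follow from the construction, (A-1) and (A-2).
\begin{description}
\item[(F1)] On the slab $\{\zeta\in\R^p:\zeta_j\in U_j\}$, the measure $\mu$ has mass at most $N^*$. There it is the product of the uniform law on $U_j$ and a measure in the other coordinates. On $U$ it is uniform, with $\mu(U)=T^{\theta+o_p(1)}$.
\item[(F2)] Given $\mathcal C_r$ and all other observations, the law of any $p+2$ or fewer observations lies between $\rho^{-1}$ and $\rho$ times their law under $Y^\circ$. Here $\rho=e^{2(p+2)Kr}\to1$.
\end{description}

\begin{lemma}\label{counts}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] With probability tending to one, $|N(R)-\mu(R)|\le\epsilon\mu(R)+\log^2T$ for all rectangles $R$.
\item[(ii)] Given any data, with probability at least $1-T^{-10}$, the numbers of $\mathcal I$-points and of $\mathcal J$-points in every rectangle $R$ are within $\epsilon\delta N(R)/2+\log^2T$ of $\delta N(R)/2$.
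\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{counts}}
Condition on $\mathcal C_r$, and divide the interior rows into residue classes modulo $p$. Within a class, the vectors $X_t$ involve disjoint observations. By (F2), the number of them in $R$ lies stochastically between two sums of independent Bernoulli variables, with parameters $\rho^{-1}\mu_t(R)$ and $\min\{1,\rho\mu_t(R)\}$. Bernstein's inequality gives
\[ \PP\big(|N(R)-\mu(R)|>\epsilon\mu(R)+\tfrac12\log^2T\mid\mathcal C_r\big)\le Ce^{-c\log^2T}. \]
Take a union bound over the rectangles whose sides have endpoints among $\pm\infty$, the revealed observations, and a grid dividing each $U_j$ into $T^2$ equal parts. There are polynomially many. Every rectangle lies between two of these whose $\mu$-measures differ by at most $2p/T$. This proves (i).

In (ii), the counts are hypergeometric, so Bernstein's inequality again applies (Hoeffding, 1963). Rectangles cut out at most $(T+1)^{2p}$ subsets of the rows, and a union bound completes the proof. \qed

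\medskip
Put $m=\delta^{-1}\log^3T$. We next show that the leaves shrink, even though almost all of the data may lie far from $x$.

\begin{lemma}\label{diameter}
With probability tending to one, $\sum_{t:X_t\notin Q}\alpha_t\le h$.
\end{lemma}

\paragraph{Proof of Lemma \ref{diameter}}
Choose $\omega'<\omega$ so close to $\omega$ that $\kappa<\gamma'(\theta+\beta-1)$, where $\gamma'$ is $\gamma$ evaluated at $\omega'$. Work on the events of Lemma \ref{counts} with small $\epsilon$. By (A-3) and (A-5), every node $R$ with $\mu(R)\ge m$ has at least $2k$ $\mathcal I$-points and is split into two children, each of measure at least $\omega'\mu(R)$.

Follow the nodes $R=\prod_jI_j$ that contain $x$. Call side $j$ \emph{short} if $I_j\subset U_j$. Put $\ell_j=|I_j|/(2r)$ for a short side and $\ell_j=1$ otherwise. A side that is not short covers at least half of $U_j$. Hence, by (F1),
\begin{equation}\label{potential}
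\Psi(R):=\frac{\mu(R)}{\prod_j\ell_j}\ge2^{-p}\mu(U).
\end{equation}
A split along $j$ of a node with $\mu(R)\ge m$, leading to the child $R'$, is of one of three kinds.
\begin{enumerate}
\item Side $j$ is already short. By (F1), $\mu$ and $\ell_j$ are multiplied by the same factor, which is at most $1-\omega'$. Thus $\Psi$ is unchanged.
\item Side $j$ becomes short. Since $\mu(R')\ge\omega'\mu(R\cap\{\zeta_j\in U_j\})$, (F1) shows that the new side has length at least $\omega'|I_j\cap U_j|\ge\omega'r$. Thus $\Psi$ grows by a factor of at most $2/\omega'$. This happens at most once for each $j$.
\item Side $j$ is still not short after the split. Then $\Psi$ is multiplied by at most $1-\omega'$.
\end{enumerate}

A node with no short side has $\mu(R)\ge2^{-p}\mu(U)\ge m$ and is split. So there is a first node $R_0$ with a short side. It lies in a slab, and therefore
\[ \mu(R_0)\ge\omega'2^{-p}\mu(U),\qquad\Psi(R_0)\le2N^*/\omega'. \]
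Starting at $R_0$, the next
\[ D=\left\lfloor\frac{\log(\omega'2^{-p}\mu(U)/m)}{\log(1/\omega')}\right\rfloor=\frac{(\theta+\beta-1+o_p(1))\log T}{\log(1/\omega')} \]
nodes all have measure at least $m$. By (\ref{potential}), the number of their splits of the third kind is at most
\[ \frac{\log\big((4/\omega')^pN^*/\mu(U)\big)}{\log(1/(1-\omega'))}. \]
This bound depends only on the data, and it is $o_p(\log T)$ by (A-2).

The node $R_0$ is reached at a stopping time. By (A-4) and Chernoff's inequality, each coordinate receives at least $\pi D/2$ of these $D$ splits, except with probability at most $pe^{-\pi D/8}$. In that case each coordinate receives at least $\pi D/2-o_p(\log T)$ splits of the first kind. Every side of $L(x)$ then has length at most
\[ 2r(1-\omega')^{\pi D/2-o_p(\log T)}=T^{-\gamma'(\theta+\beta-1)+o_p(1)}=o_p(h). \]
Since $e^{-1/4}\le1-\omega'$, the exceptional probability is also $o_p(h)$. Finally, the total weight outside $Q$ is at most the conditional probability that $L(x)\not\subset Q$. \qed

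\medskip
Row $t$ is a \emph{visit} if $X_t\in Q$. A visit is \emph{isolated} if it is interior and neither $Y_t$ nor $Y_{t-p-1}$ lies in $\bigcup_jQ_j$. Let $[x,\zeta]$ be the closed rectangle with opposite corners $x$ and $\zeta$. A visit is a \emph{neighbour} if $N([x,X_t])\le m$.

\begin{lemma}\label{neighbours}
We have $N(Q)=T^{\theta-p\kappa+o_p(1)}$, and the fraction of visits that are not isolated is $\tO(h)$. There are $\tO(1/\delta)$ neighbours. The rows other than the isolated neighbours have total weight $\tO(h)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{neighbours}}
The first claim follows from Lemma \ref{counts} and $\mu(Q)=(h/r)^p\mu(U)$. Let $H\subset U$ be a $\mathcal C_r$-measurable set. By (F2), the conditional expected number of interior rows with $X_t\in H$ is at most $\rho\mu(H)$. If we also require that $Y_t$ or $Y_{t-p-1}$ lie in $\bigcup_jQ_j$, it is at most $2\rho(h/r)\mu(H)$. Taking $H=Q$ and applying Markov's inequality gives the second claim.

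Now take $H=\{\zeta\in U:\mu([x,\zeta])\le4m\}$. On the event of Lemma \ref{counts}(i) with $\epsilon=1/2$, all neighbours have $X_t\in H$. For $\zeta\in U$,
\[ \mu([x,\zeta])=2^{-p}\mu(U)\prod_j\frac{|\zeta_j-x_j|}{r}. \]
For $a\ge1/T$, a product of $p$ independent uniform variables on $[0,1]$ is at most $a$ with probability at most $Ca\log^{p-1}T$. Thus $\mu(H)\le Cm\log^{p-1}T$. It follows that there are $\tO(1/\delta)$ neighbours, of which $\tO(h/\delta)$ are not isolated. The latter have total weight $\tO(h)$, because $\alpha_t\le\delta$.

If a visit $t$ is not a neighbour, then $[x,X_t]$ contains at least $2k$ $\mathcal I$-points on the event of Lemma \ref{counts}(ii). By (A-5), $X_t\notin L(x)$ on that event. These visits therefore have total weight at most $T^{-10}$. Lemma \ref{diameter} handles the remaining rows. \qed

\medskip
We now set up the exchanges. If $t'$ is a visit with $0<|t'-t|\le p$, then $X_{t'}$ contains $Y_t$ or $Y_{t-p-1}$. Hence an isolated visit $t$ is more than $p$ dates away from every other visit. Its lag vector enters only rows $t-p,\dots,t+p-1$, and $t$ is the only visit among them. Moreover, the $Q_j$ are equal or disjoint, so moving $X_t$ inside $Q$ does not change which observations lie in which $Q_j$. Consequently, permuting the lag vectors of the isolated visits preserves:
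\begin{itemize}
\item the set of visits and the set of isolated visits;
\item the responses of all visits, and hence $\tilde F_T$;
\item the count $N(R)$ of every $R\subset Q$.
\end{itemize}

Let $\mathcal C$ be generated by $E$, the set of isolated visits, the unordered set of their lag vectors, and all observations outside those vectors. The vectors are almost surely distinct. List them $\mathcal C$-measurably as $z_1,\dots,z_M$, with those of the neighbours first, as $z_1,\dots,z_n$. List the isolated visits as $t_1,\dots,t_M$, so that their responses $y_i=Y_{t_i}$ are nondecreasing.

Given $\mathcal C$, the data are determined by the permutation $\phi$ with $X_{t_{\phi(l)}}=z_l$. Permuting coordinates preserves Lebesgue measure, so the conditional law $\nu$ of $\phi$ is proportional to $f$ evaluated at the corresponding series. A transposition moves at most $2p$ observations, each by at most $2h$. By (A-1),
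\begin{equation}\label{ratio}
\nu(\phi\circ(l\ j))\ge e^{-4pKh}\nu(\phi)\qquad\text{for all }\phi,l,j.
\end{equation}
Let $a_l(\phi)\le\delta$ be the forest weight of the row with covariate $z_l$, in the data determined by $\phi$.

\begin{lemma}\label{stable}
If $\phi$ and $\phi'$ differ at $i$ arguments, then $|a_l(\phi)-a_l(\phi')|\le2pi\delta^2$ for every $l$.
\end{lemma}

\paragraph{Proof of Lemma \ref{stable}}
Label each isolated visit by its covariate and every other row by its date. With these labels, the two data sets differ in at most $2pi$ rows. The subsample is uniform and the tree ignores dates, so we may use the same sampled labels and the same seed for both.

The row labelled $z_l$ has tree weight zero unless it is in the $\mathcal I$-sample. In that case its response is not used, and its covariate is the same in both data sets. Its two tree weights can therefore differ only if it is sampled together with another, altered row. Two given rows are both sampled with probability at most $\delta^2$. \qed

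\medskip
The next lemma lets us replace such stable weights by their expectations.

\begin{lemma}\label{product}
Let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. Let $b_1,\dots,b_n$ be functions of them, each changing by at most $\eta$ when one argument is changed. Put $w_l=\EE b_l$. Then $\EE\|b-w\|_2^2\le n^2\eta^2$, and for every integer $M\ge1$,
\[ \EE\max_{0\le i\le M}\Big|\sum_{l=1}^n(b_l-w_l)\big(\one\{V_l\le i/M\}-i/M\big)\Big|\le4n\eta\log_2(4M). \]
\end{lemma}

\paragraph{Proof of Lemma \ref{product}}
The Efron--Stein inequality gives $\operatorname{Var}b_l\le n\eta^2$, and hence the first claim. Let $\EE_l$ integrate out $V_l$, and put $d_l=\EE_lb_l-w_l$. Then $\EE d_l^2\le n\eta^2$. Replacing $b_l-w_l$ by $d_l$ changes the maximum by at most $n\eta$.

For an interval $I\subset(0,1]$, put $\psi_l=\one\{V_l\in I\}-|I|$ and $S(I)=\sum_ld_l\psi_l$. Since $d_l$ does not depend on $V_l$, we have $\EE[d_l^2\psi_l^2]\le n\eta^2|I|$. For $l\ne j$,
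\[ \EE[d_ld_j\psi_l\psi_j]=\EE\big[(d_l-\EE_jd_l)(d_j-\EE_ld_j)\psi_l\psi_j\big]. \]
Indeed, each omitted term is either $\psi_j$ times a factor free of $V_j$, or $\psi_l$ times a factor free of $V_l$. The right side is at most $4\eta^2|I|^2$ in absolute value. Hence $\EE S(I)^2\le5n^2\eta^2|I|$.

Group the $M$ grid cells into dyadic blocks on $\Lambda=1+\lceil\log_2M\rceil$ levels. Every interval $(0,i/M]$ is a disjoint union of at most one block from each level. By the Cauchy--Schwarz inequality,
\[ \EE\max_iS((0,i/M])^2\le\Lambda\sum_{\text{blocks }I}\EE S(I)^2\le5\Lambda^2n^2\eta^2. \]
The second claim follows. \qed

\paragraph{Proof of Theorem \ref{main}}
By Lemma \ref{neighbours} and the Cauchy--Schwarz inequality, $(1-o_p(1))/n\le\hat\sigma_T^2\le\delta$, with $n=\tO(1/\delta)$. This gives the order of $\hat\sigma_T$. By (\ref{exponents}), every $\tO(h)$ term is $o_p(\hat\sigma_T)$.

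\emph{Step 1: the coupling.} Given $\mathcal C$, draw $\phi_0$ from $\nu$ and, independently, uniform variables $V_1,\dots,V_n$. Put $J_l=\phi_0^{-1}(\lceil MV_l\rceil)$. The $J_l$ are i.i.d.\ uniform on $\{1,\dots,M\}$ and independent of $\phi_0$. For $l=1,\dots,n$, set $\phi_l=\phi_{l-1}\circ(l\ J_l)$ with probability
\[ \min\big\{1,\ \nu(\phi_{l-1}\circ(l\ J_l))/\nu(\phi_{l-1})\big\}, \]
and $\phi_l=\phi_{l-1}$ otherwise. Each step is a Metropolis step and preserves $\nu$. We may therefore take the observed data to be those determined by $\phi_n$.

Let $\phi^*=\phi_0\circ(1\ J_1)\circ\dots\circ(n\ J_n)$ be the result of accepting every step. An accepted step does not change the number of arguments at which the two constructions differ, and a rejected step increases it by at most two. Let $\mathsf d$ be the number of arguments at which $\phi_n$ and $\phi^*$ differ. By (\ref{ratio}), $\EE[\mathsf d\mid\mathcal C]\le8pKhn$, so $\mathsf d=\tO(h/\delta)$. With $b_l=a_l(\phi^*)$, Lemma \ref{stable} gives
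\begin{equation}\label{close}
\sum_{l\le n}|a_l(\phi_n)-b_l|+\sum_{l\le n}b_l\one\{\phi_n(l)\ne\phi^*(l)\}\le2p\,\mathsf d\,n\delta^2+\mathsf d\,\delta=\tO(h).
\end{equation}

\emph{Step 2: independent responses.} Except with conditional probability at most $2n^2/M$, the $J_l$ are distinct and larger than $n$. By Lemma \ref{neighbours} and (\ref{exponents}), $n^2/M\pto0$. When they are distinct and larger than $n$, the transpositions are disjoint, and $\phi^*(l)=\lceil MV_l\rceil$ for all $l\le n$.

Let $F^\circ$ be the empirical distribution function of $y_1,\dots,y_M$. On the same event, $y_{\phi^*(l)}\le y$ if and only if $V_l\le F^\circ(y)$. Since $\sum_t\alpha_t=1$, Lemma \ref{neighbours} and (\ref{close}) yield, uniformly in $y$,
\begin{equation}\label{bootstrap}
\hat F_T(y)-F^\circ(y)=\sum_{l\le n}b_l\big(\one\{V_l\le F^\circ(y)\}-F^\circ(y)\big)+\tO(h).
\end{equation}

\emph{Step 3: independent weights.} Condition on $(\mathcal C,\phi_0)$. Changing one $V_j$ changes $\phi^*$ in at most three arguments. By Lemma \ref{stable}, Lemma \ref{product} applies with $\eta=6p\delta^2$ and $w_l=\EE[b_l\mid\mathcal C,\phi_0]$. Since $n\eta=\tO(\delta)$ and $\delta\le h$, (\ref{bootstrap}) remains true with $w_l$ in place of $b_l$. Put $\sigma_T^*=\|w\|_2$. Lemmas \ref{neighbours} and \ref{product} and (\ref{close}) give $|\hat\sigma_T-\sigma_T^*|=\tO(h)$. In particular,
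\[ \sigma_T^*/\hat\sigma_T\pto1,\qquad\max_lw_l/\sigma_T^*\le\delta/\sigma_T^*\pto0. \]

\emph{Step 4: the bridge.} For deterministic weights with $\max_l|w_l|/\|w\|_2\to0$, the process
\[ \mathbb G(u)=\|w\|_2^{-1}\sum_lw_l(\one\{V_l\le u\}-u) \]
converges weakly to a Brownian bridge. It can be coupled with one so that the uniform distance tends to zero in probability (Shorack and Wellner, 1986, Chapter 3). Apply this conditionally on $(\mathcal C,\phi_0)$. Rounding the $w_l$ to multiples of $T^{-2}$ has a negligible effect and makes the choice of coupling measurable. We obtain a bridge $\BB_T$, independent of $(\mathcal C,\phi_0)$, with $\|\mathbb G-\BB_T\|_\infty\pto0$.

The triple $(E,\tilde F_T,\sigma_T^*)$ is determined by $(\mathcal C,\phi_0)$. Finally, $\|F^\circ-\tilde F_T\|_\infty=\tO(h)$ by Lemma \ref{neighbours}. Uniform continuity of the bridge allows us to replace $F^\circ$ by $\tilde F_T$. \qed

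\paragraph{Proof of Theorem \ref{inference}}
Note that $q\in C_T$ if and only if $\tau-e_T\le\hat F_T(q)<\tau+e_T$.

(i) Theorem \ref{main} gives $\hat F_T=F+\hat\sigma_T\BB_T\circ F+o_p(\hat\sigma_T)$ uniformly. As $F$ is continuous, the Kolmogorov limit and the coverage statement follow. Next, $\hat F_T(\hat q_T(u)-)\le u\le\hat F_T(\hat q_T(u))$. Both ends equal
\[ F(\hat q_T(u))+\hat\sigma_T\BB_T\big(F(\hat q_T(u))\big)+o_p(\hat\sigma_T), \]
uniformly in $u$. Thus $F(\hat q_T(u))-u\pto0$ uniformly, and (\ref{violation}) follows. The normal limit follows by the delta method.

(ii) Put $\Delta^*=(\tilde F_T(q)-\tau)/(\sigma_T^*\sqrt{\tau(1-\tau)})$, which is independent of $\BB_T$. By Theorem \ref{main},
\[ \frac{\hat F_T(q)-\tau}{\hat\sigma_T\sqrt{\tau(1-\tau)}}=(1+o_p(1))\Delta^*+\frac{\BB_T(\tilde F_T(q))}{\sqrt{\tau(1-\tau)}}+o_p(1). \]
On $\{|\Delta^*|\le A\}$, we may replace $\tilde F_T(q)$ by $\tau$ inside the bridge. The probability that $q\in C_T$ and $|\Delta^*|>A$ vanishes as $T\to\infty$ and then $A\to\infty$. Therefore
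\[ \PP(q\in C_T)=\EE\big[\Phi(z-\Delta^*)-\Phi(-z-\Delta^*)\big]+o(1). \]
The function $a\mapsto\Phi(z-a)-\Phi(-z-a)$ is continuous and decreases strictly to zero in $|a|$. Both claims follow. \qed

\paragraph{Proof of Theorem \ref{finite}}
Condition on $E$ and the data, and mark the finite forest by a superscript $B$. Each tree has a weight vector of Euclidean norm at most one, so $\EE\|\alpha^B-\alpha\|_2^2\le1/B$.

Draw one response from each tree according to its weights. These draws are i.i.d.\ from $\hat F_T$, and their empirical distribution function has conditional mean $\hat F_T^B$ given the trees. The Jensen and Dvoretzky--Kiefer--Wolfowitz inequalities give $\EE\|\hat F_T^B-\hat F_T\|_\infty\le CB^{-1/2}$. Since $B^{-1/2}=o_p(\hat\sigma_T)$, Theorem \ref{main} carries over. So does the proof of Theorem \ref{inference}. \qed

\paragraph{Proof of Proposition \ref{counter}}
Let $Y_0$ and $W$ be independent and uniform on $\R/\mathbb Z$. Define $Y_t=Y_{t-1}+W+t\sqrt2\pmod1$ for $t\in\mathbb Z$. Then $Y_{t+1}=2Y_t-Y_{t-1}+\sqrt2\pmod 1$. This recursion preserves the uniform law of a consecutive pair, so the series is stationary. Any two of its terms are independent and uniform, and (A-2) follows from Chebyshev's inequality.

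Let $\chi$ be a nontrivial character of $\R/\mathbb Z$. At a visit, $\chi(Y_t)=\chi(x+W)\chi(t\sqrt2)+O(h)$. The sum $\sum_t\one\{Y_{t-1}\in Q\}\chi(t\sqrt2)$ has mean $O(1)$ and variance $O(Th)$, while $N(Q)/(2Th)\pto1$. So $\tilde F_T$ converges in probability to the uniform law.

One row of the $\mathcal J$-sample determines the two-sided series up to a shift of time. Almost surely its terms are distinct. A tree can therefore compute the response of every $\mathcal I$-point from its covariate. Split the $\mathcal I$-sample at medians until each leaf has one point. In the gap containing $x$, place the cut so that $x$ joins the adjacent point with the larger response. Call this forest $\hat F^+$, and define $\hat F^-$ using the smaller response. Both rules satisfy (A-3)--(A-5).

Put $s'=\lfloor s/2\rfloor$. Given the data, the nearest $\mathcal I$-points to the left and right of $x$ have ranks $i$ and $j$ on their sides with probability
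\[ \binom{T-i-j}{s'-2}\Big/\binom T{s'}=(1+o(1))\,(s'/T)^2(1-s'/T)^{i+j-2}, \]
uniformly for $i+j\le A/\delta$ and fixed $A$. With probability tending to one, there are at least $T/3$ data points on each side, so the two ranks are independent up to $o_p(1)$ in total variation. Let $P_1,P_2$ be the conditional probabilities that the two responses are at most $1/2$. Then
\[ \hat F^+(1/2)\big(1-\hat F^-(1/2)\big)=P_1P_2(1-P_1)(1-P_2)+o_p(1)\le\tfrac1{16}+o_p(1). \]
If both forests were consistent, the left side would tend to $1/4$. \qed

\paragraph{Proof of Theorem \ref{models}}
Let $\mathcal F_t=\sigma(E_0,Y_1,\dots,Y_t)$. Under (B-2), $(1+|e|)f_\varepsilon(e)$ is bounded. In the third case this holds because $f_\varepsilon$ varies by a bounded factor between $e$ and $2e$.

(i) Replace $f_\varepsilon$ by $f_T=(1-T^{-2})f_\varepsilon+T^{-2}f_{\rm Cauchy}$. This changes the law of the sample by at most $1/T$ in total variation. Moreover,
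\[ (1+|e|)\,|(\log f_T)'(e)|\le C\log T\qquad\text{a.e.} \]
In the third case of (B-2), this follows from the bounds for the two components. In the normal case, use those bounds for $e^2\le8\log T$, and use $f_T\ge T^{-2}f_{\rm Cauchy}$ elsewhere. In the Laplace case, do the same with the range $|e|\le4\log T$.

Given $E_0$, the modified log-density is $\sum_t\{\log f_T(e_t)-\log v_t\}$, where $e_t=(y_t-g_t)/v_t$. By (B-1), its Lipschitz constant in each $y_u$ is at most
\[ Cv_0^{-1}\Big(1+\sum_j\lambda_j\Big)\log T=:K. \]
Conditioning on $X_{T+1}$ only renormalizes the density. For fixed $x$, the $U_j$ are eventually equal or disjoint. For $x=X_{T+1}$, they are disjoint with probability $1-O(r)$, because the one-step conditional densities are bounded. Conditioning on this $E$-measurable event is another $o(1)$ change of law.

(ii) Fix $A$. For a constant $c=c(A)>0$, call $t>p$ \emph{accessible} if the conditional density of $X_t$ given $\mathcal F_{t-p-1}$ is at least $c$ on $[-A-1,A+1]^p$.

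For adapted indicators $I_i$ with conditional means $P_i$, the process $\exp\{-\sum I_i+(1-e^{-1})\sum P_i\}$ is a supermartingale. Hence $\PP(\sum I_i\le a/4,\ \sum P_i\ge a)\le e^{-a/3}$. Apply this along each residue class modulo $p$, to each cube of a grid of side $r$ inside $[-A-1,A+1]^p$. The following then holds with probability tending to one, for fixed $\epsilon\in(0,\theta)$. If at least $T^{\theta-\epsilon}$ dates are accessible, then every grid cube contains at least $cr^pT^{\theta-\epsilon}/(4p)$ of the $X_t$. The same is true of every cube of side $2r$ centred in $[-A,A]^p$.

Suppose that $\{(g_t,v_t)\}$ is tight. Then so are $\{Y_t\}$ and $x$. By (B-1) and (B-2), for small $c$, a date $t$ is accessible whenever $|g_u|,v_u,|Y_u|\le A$ for $t-p\le u<t$. By Markov's inequality, at least $T/2$ dates have this property, with probability arbitrarily close to one for large $A$. This proves (A-2) with $\theta=1$.

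For the random walk, $t$ is accessible whenever $|Y_{t-p-1}|\le1$. The time spent in a fixed bounded interval, divided by $\sqrt T$, converges in law to a nondegenerate half-normal variable (Darling and Kac, 1957). This gives the lower bound for the first count in (A-2) and the upper bound for $N^*$, uniformly over $x\in[-A,A]^p$. The first count is at most $N^*+1$, so (A-2) holds with $\theta=1/2$. For $x=X_{T+1}$, apply the uniform statement to the reversed walk $Y_{T-u}-Y_T$. The translated test point $x-Y_T\one$ is tight.

(iii) Put $F_t(y)=F_\varepsilon((y-g_t)/v_t)$. For a deterministic cube $Q'$ and a fixed $y$, let
\[ S=\sum_t\one\{X_t\in Q'\}\big(\one\{Y_t\le y\}-F_t(y)\big). \]
Hoeffding's lemma gives $\EE\exp\{aS-a^2N(Q')/8\}\le1$ for all real $a$. Summing over the possible values of $N(Q')$, we get
\[ \PP\big(|S|>\sqrt{N(Q')}\log T\big)\le2Te^{-2\log^2T}. \]
By (B-2) and (B-3), all observations lie in $[-T^C,T^C]$ with probability tending to one, for some $C$. Take a union bound over $y$ and over the centres of cubes of side $2h$, on a grid of mesh $T^{-3}$ in this range. For the grid cube $Q'$ nearest to $Q$, Lemma \ref{counts} gives $N(Q\triangle Q')=O_p(\log^2T)$. The $F_t$ are uniformly Lipschitz, so monotonicity extends the bound to all $y$. By Lemma \ref{neighbours} and (\ref{exponents}),
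\[ \|\tilde F_T-\bar F_T\|_\infty=\tO\big(N(Q)^{-1/2}\big)=o_p(h)=o_p(\hat\sigma_T). \]
In the Markov case, boundedness of $(1+|e|)f_\varepsilon(e)$ gives $\|F_t-F\|_\infty\le Ch$ at every visit. This proves the last assertion. \qed

\paragraph{Proof of Theorem \ref{memory}}
The series has an AR($\infty$) representation with absolutely summable coefficients, and its autocovariance at lag $u$ is asymptotic to $cu^{2d-1}$ (Hosking, 1981). Theorem \ref{models} therefore gives (A-1) and (A-2) with $\theta=1$. The sample mean $\bar Y$ is centred normal, with standard deviation of exact order $T^{d-1/2}$. By Theorem \ref{inference}(ii), it remains to expand $\tilde F_T(q)-\tau$.

Let $Z_t=(Y_t,X_t)$, $\Sigma=\operatorname{Var}Z_0$, $\Gamma_u=\operatorname{Cov}(Z_0,Z_u)$, and $P_Q=\PP(X_0\in Q)\asymp h^p$. For a function $\psi$ with $|\psi(y,\zeta)|\le\one\{\zeta\in Q\}$, put
\[ b=\Sigma^{-1}\EE[Z_0\psi(Z_0)]=O(h^p),\qquad\psi^\perp(Z_t)=\psi(Z_t)-\EE\psi(Z_0)-b^\top Z_t. \]
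By Gaussianity, $\psi^\perp(Z_0)$ is uncorrelated with every $Y_u$. Hence
\[ \operatorname{Cov}\big(\psi^\perp(Z_0),\psi^\perp(Z_u)\big)=\operatorname{Cov}\big(\psi(Z_0),\psi(Z_u)\big)-b^\top\Gamma_ub. \]
For large $u$, expand the density of $(Z_0,Z_u)$ in $\Gamma_u$ around zero. The linear term contributes exactly $b^\top\Gamma_ub$ to the covariance on the right. The remainder of the density at $(\xi,\xi')$ is at most $C\|\Gamma_u\|^2e^{-c(|\xi|^2+|\xi'|^2)}$ in absolute value. So the left side is $O(h^{2p}u^{4d-2})$ for large $u$, and it is $O(h^p)$ for every $u$. It follows that
\begin{equation}\label{reduction}
\frac1{TP_Q}\sum_{t=1}^T\psi(Z_t)=\frac{\EE\psi(Z_0)}{P_Q}+\frac{b^\top\one}{P_Q}\,\bar Y+O_p\big((Th^p)^{-1/2}\big)+o_p\big(T^{d-1/2}\big).
\end{equation}
Here $(Th^p)^{-1/2}\le h$ by (\ref{exponents}). Taking $\psi=\one\{\zeta\in Q\}$ gives $N(Q)/(TP_Q)\pto1$.

Now take $\psi=\one\{\zeta\in Q\}(\one\{y\le q\}-\tau)$, for which $\EE\psi(Z_0)=O(hP_Q)$. Write $\EE[Y_0\mid X_0=\zeta]=\sum_j\eta_j\zeta_j$, and let $f_0>0$ be the conditional density of $Y_0$ at $q$ given $X_0=x$. Adding $a$ to the series shifts the conditional mean, at a given value of the lags, by $a(1-\sum_j\eta_j)$. Therefore
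\[ b^\top\one=\frac{d}{da}\EE\psi(Z_0+a\one)\Big|_{a=0}=-P_Q\Big\{f_0\Big(1-\sum_j\eta_j\Big)+O(h)\Big\}. \]

We have $\sum_j\eta_j\ne1$. Otherwise, the prediction error would equal $W_t-W_{t-1}$ for a stationary series $W$, with $W_{t-1}$ a linear function of $X_t$. Orthogonality to $W_{t-1}$ would then force the error to vanish, although $\Sigma$ is nonsingular. Thus (\ref{reduction}) gives, for a constant $c_0\ne0$,
\[ \tilde F_T(q)-\tau=c_0\bar Y+o_p\big(T^{d-1/2}\big)+O_p(h). \]
Divide by $\hat\sigma_T=T^{(\beta-1)/2+o_p(1)}$. We obtain $\Delta_T\pto0$ if $\beta>2d$, and $|\Delta_T|\pto\infty$ if $\beta<2d$. \qed

\end{document}
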